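# Dynamic Pricing with Limited Price Experimentation When Demand Hypotheses Can Be Close

Claude

*Autonomous unpublished manuscript*

## Abstract

When demand belongs to a fixed finite set of hypotheses whose optimal prices are discriminative, a seller who serves $n$ customers and changes price $m$ times can achieve regret $O(\log^{(m)}n)$, an $m$-fold iterated logarithm. The constant in this bound depends on the distances between the hypotheses. We determine how much of the bound can be made independent of these distances.

We assume unlimited inventory, a revenue loss at most quadratic in the pricing error, and purchase probabilities that differ at least in proportion to the distance between optimal prices. For fixed $m\ge1$ and $k\ge2$, the worst-case regret over such instances with $k$ hypotheses is $(\log^{(L)}n)^{1/c+o(1)}$, where the integers $L$ and $c$ solve an explicit allocation problem. In particular, the regret is $\Theta(n^{1/(m+1)})$ if $k\ge2^{m+1}$, and $O(\log n)$ otherwise. If $m\ge 2k-4$, it is $\Theta(\log^{(m-k+2)}n)$, so each hypothesis after the second costs one logarithm. The lower bounds use only linear demand functions, whose spacing depends on $n$.

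## 1 Introduction

A seller who can change price only a few times must decide what each change should be used to learn. Simchi-Levi, Wang and Weinstein (2014) study this problem when the demand function is one of $k$ known candidates. They show that, if the optimal prices distinguish the candidates, then $m$ price changes give regret $O(\log^{(m)}n)$ over $n$ customers. The rate does not depend on $k$, and those authors regard the step from two hypotheses to finitely many as inessential.

Their guarantee fixes the hypotheses and lets $n$ grow. Its constant diverges when two hypotheses approach each other, and a list of demand curves fitted to past products may well contain close pairs. One might hope that the divergence is avoidable, because curves that are hard to tell apart are often cheap to confuse. We ask for the best guarantee that holds uniformly over the spacing of the hypotheses, in a model where close curves are always cheap to confuse (assumptions (A1) and (A2) of §3).

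The answer depends on both $m$ and $k$. With two hypotheses, all $m$ logarithms survive. With three hypotheses and $m\ge2$, one logarithm is lost. With $2^{m+1}$ hypotheses, the regret is polynomial, although with one hypothesis fewer it is $O(\log n)$. Table 1 shows the case of four price changes.

| $k$ | 2 | 3 | 4–6 | 7–8 | 9–31 | $\ge32$ |
|---|---|---|---|---|---|---|
| Regret | $\Theta(\log^{(4)}n)$ | $\Theta(\log^{(3)}n)$ | $\Theta(\log\log n)$ | $(\log n)^{1/2+o(1)}$ | $\Theta(\log n)$ | $\Theta(n^{1/5})$ |

*Table 1: Worst-case regret for $m=4$.*

Our main result gives the number of logarithms $L$ and the exponent $1/c$ for every fixed pair $(m,k)$. The upper and lower bounds agree up to constants when $L=0$ or $c=1$. Otherwise they differ by a factor $(\log^{(L+1)}n)^{1-1/c}$. We show that this factor is necessary for at least one pair $(m,k)$, but we do not determine it for every pair.

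The lower bound combines two ways of forcing a price change. The data may reveal a finer distinction among hypotheses that have so far looked alike. Forcing $a$ consecutive changes in this way takes $2^a$ hypotheses. Alternatively, the data may overturn an earlier conclusion. This takes no new hypothesis, but it happens with exponentially small probability and so adds a logarithm to the bound. The worst instances alternate between the two mechanisms. The upper bound shows that no other arrangement of the hypotheses gives a worse pair $(L,c)$.

In §2 we discuss earlier work, and in §3 we define the model. The main result is stated in §4. The lower bound is proved in §5 and the upper bound in §6. Proofs of the supporting results are in the Appendix.

## 2 Related Literature

The closest work is Simchi-Levi et al. (2014), together with the fixed-instance lower bound $\Omega(\log^{(m)}n)$ of Cheung and Simchi-Levi (2014) and the subsequent article by Cheung, Simchi-Levi and Wang (2017). We borrow their principle that a mistake of exponentially small probability can be left uncorrected for exponentially longer. Harrison et al. (2012) obtain bounded regret with two hypotheses and unrestricted price changes. These results concern a fixed set of hypotheses. Our hard instances vary with $n$, so our lower bounds do not contradict them.

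A second line of work considers a continuum of hypotheses. Broder and Rusmevichientong (2012) show that regret is $\Theta(\log n)$ for well-separated parametric families, and our assumptions are a finite analogue of theirs. Chen and Chao (2019) and Chen, Chao and Wang (2020) obtain the rate $n^{1/(m+1)}$ for well-separated pricing and inventory models with $m$ price changes. That rate and the geometric schedule attaining it are therefore not new. We show that exactly $2^{m+1}$ hypotheses are needed to force it, and we find the rates between this case and $\log^{(m)}n$. Limited adaptivity in bandit and network models is studied by Perchet et al. (2016) and Simchi-Levi, Xu and Zhao (2019), where the worst-case rates are polynomial.

The fact that forcing $a$ mistakes takes $2^a$ hypotheses underlies the halving algorithm and the mistake trees of Littlestone (1988). In that setting a refuted hypothesis never returns. Here it can return, at a cost that depends on its distance from the current estimate, and Lemma 3 extends the counting argument to this situation. We also use single-linkage clustering and a standard second-moment change of measure (see Brown and Low 1996).

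## 3 Problem Formulation and Assumptions

We use the basic model of Simchi-Levi et al. (2014). Inventory is unlimited, and one customer arrives in each of $n$ periods, where $n$ is known. In period $t$ the seller posts a price $p_t\in\mathcal P\subset\mathbb R$ and observes whether the customer buys. Under hypothesis $i$, a purchase occurs with conditional probability $\varphi_i(p_t)$. A policy may randomize and may time its price changes adaptively, but it makes at most $m$ changes on every sample path.

Let $r_i(p)=p\varphi_i(p)$, and let $\theta_i$ be a maximizer of $r_i$. Fix constants $0<\alpha\le3/16$ and $\beta\ge1/3$. An instance is *admissible* if, for all hypotheses $h,i,j$,

$$r_i(\theta_i)-r_i(\theta_h)\le\beta(\theta_i-\theta_h)^2,\tag{A1}$$

$$|\varphi_i(\theta_h)-\varphi_j(\theta_h)|\ge\alpha|\theta_i-\theta_j|.\tag{A2}$$

No lower bound is placed on $|\theta_i-\theta_j|$. Note that (A2) implies $|\theta_i-\theta_j|\le1/\alpha$.

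A *linear instance* has $\mathcal P=[3/2,2]$ and demand functions

$$\varphi_\theta(p)=1-\frac{p}{2\theta},\qquad\theta\in Z,$$

for a finite set $Z\subset[3/2,2]$. The optimal price under $\varphi_\theta$ is $\theta$, and posting $p$ loses $(p-\theta)^2/(2\theta)$. All purchase probabilities lie in $[1/3,5/8]$, and

$$\tfrac3{16}|\theta-\theta'|\le|\varphi_\theta(p)-\varphi_{\theta'}(p)|\le\tfrac49|\theta-\theta'|.\tag{1}$$

Linear instances are therefore admissible, and every price in them is discriminative.

### 3.1 Worst-Case Regret of Policies

The regret of policy $\pi$ under hypothesis $i$ is

$$\Delta^\pi_{i,n}=\mathbb E_i^\pi\sum_{t=1}^n\big(r_i(\theta_i)-r_i(p_t)\big).$$

We study

$$\Delta_n(m,k)=\sup\ \inf_\pi\ \sum_iq_0^i\,\Delta^\pi_{i,n},$$

where the supremum is over admissible instances with at most $k$ hypotheses and over priors $q_0$. The policy may depend on the instance and the prior. Our upper bounds hold under each hypothesis separately, so the results also hold with a maximum over $i$ in place of the Bayesian average.

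Throughout, $m\ge1$ and $k\ge2$ are fixed and $n$ is large. Constants, including the threshold on $n$, depend only on $m,k,\alpha,\beta$. Logarithms are natural unless marked otherwise, and $\log^{(0)}n=n$.

## 4 Main Result: The Effect of the Number of Hypotheses

A *plan of depth $D\ge0$* is a vector of integers $(a_0,\dots,a_D)$ with $a_0\ge1$ and $a_1,\dots,a_D\ge0$ such that

$$D+\sum_{j=0}^Da_j=m+1,\qquad\sum_{j=0}^D(2^{a_j}-1)\le k-1.\tag{2}$$

The vector $(1,0,\dots,0)$ of depth $m$ is always a plan. Let $L$ be the smallest depth of a plan, and let $c$ be the smallest $a_0$ among plans of depth $L$.

A plan describes how to force one more change than the seller is allowed. There are $D$ reversals of earlier conclusions. Around them are $D+1$ runs of refinements, and run $j$ forces $a_j$ changes using $2^{a_j}-1$ additional hypotheses.

**Theorem 1.** *There are constants $C_1,C_2>0$ such that, for all large $n$,*

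$$C_1(\log^{(L)}n)^{1/c}\le\Delta_n(m,k)\le C_2(\log^{(L)}n)^{1/c}(\log^{(L+1)}n)^{1-1/c}.$$

*If $L=0$, the last factor can be omitted. The lower bound holds for linear instances with a uniform prior.*

**Corollary 1.**

(a) *If $k\ge2^{m+1}$, then $\Delta_n(m,k)=\Theta(n^{1/(m+1)})$. Otherwise $\Delta_n(m,k)=O(\log n)$.*

(b) *If $m\ge2k-4$, then $\Delta_n(m,k)=\Theta(\log^{(m-k+2)}n)$.*

(c) *Let $r\ge1$ be an integer and $q=\lfloor\log_2((k+r-1)/r)\rfloor$. Then $\Delta_n(m,k)=O(\log^{(r)}n)$ if and only if*

$$m\ge rq+\left\lfloor\frac{k+r-1}{2^q}\right\rfloor-1.$$

*Proof.* (a) The only possible plan of depth zero is $(m+1)$, and it is a plan exactly when $k\ge2^{m+1}$. If $L\ge1$, the upper bound in Theorem 1 is $O(\log n)$.

(b) Since $a\le2^a-1$, every plan has depth at least $m-k+2$. When $m\ge2k-4$, this depth is attained by $k-1$ ones followed by zeros. Hence $L=m-k+2$ and $c=1$.

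(c) By Theorem 1, the bound holds exactly when $L\ge r$. Let $A$ be the maximum of $a_0+\dots+a_{r-1}$ over nonnegative integers with $\sum_j2^{a_j}\le k+r-1$.

A plan of depth below $r$ exists exactly when $m+1\le r-1+A$. Necessity follows by padding the plan with zeros. For sufficiency, use $(1,0,\dots,0)$ if $m<r$, and otherwise lower and reorder the entries of a maximizer.

By convexity, some maximizer has all entries in $\{q,q+1\}$. This gives $A=rq+\lfloor(k+r-1)/2^q\rfloor-r$. □

For example, with $100$ hypotheses the guarantees $O(\log n)$, $O(\log^{(2)}n)$ and $O(\log^{(3)}n)$ require exactly $6$, $12$ and $17$ price changes. For a fixed instance, $1$, $2$ and $3$ changes suffice.

The extra factor in Theorem 1 cannot always be removed. For $m=5$ and $k=15$ we have $(L,c)=(1,2)$, and the upper bound is attained.

**Proposition 1.** $\Delta_n(5,15)=\Theta\big(\sqrt{\log n\,\log\log n}\big)$.

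## 5 Lower Bound: Forcing Price Changes

Consider a linear instance $Z$ and a policy whose regret is at most $R$ under every $\theta\in Z$, where $R\ge1$. The first lemma says that such a policy must eventually move toward any hypothesis it has neglected.

**Lemma 1.** *Let $\theta,\theta'\in Z$ and $0<\delta\le1$. Let $E$ be an event determined by $p_1,\dots,p_t$, such that $\mathbb P_\theta(E)\ge\rho>0$ and $|p_t-\theta'|\ge\delta$ on $E$. Set*

$$\rho'=\tfrac12\rho^2e^{-t(\theta-\theta')^2},\qquad\bar t=t+\frac{5R}{\rho'\delta^2}.$$

*If $\bar t\le n$, there is a period $t'\in(t,\bar t\,]$ with $\mathbb P_{\theta'}(E\cap\{|p_{t'}-\theta'|<\delta\})\ge\rho'$.*

On the new event, the price changes between periods $t$ and $t'$. To count such changes, we say there is a *checkpoint $(s,t,\rho)$ at $\theta$ with radius $\delta$* if

$$\mathbb P_\theta\big(p_1,\dots,p_t\text{ contain at least }s\text{ changes, and }|p_t-\theta|<\delta\big)\ge\rho>0.$$

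At every $\theta$ there is an initial checkpoint $(0,1,1)$ with radius $1$. Lemma 1 gives two ways to extend a checkpoint $(s,t,\rho)$ at $\theta$ with radius $\delta_0$. Each raises $s$ by one, provided that the resulting bound on the period is at most $n$.

**Move.** If $\theta'\in Z$ and $|\theta-\theta'|\ge\delta_0+\delta$, Lemma 1 gives a checkpoint at $\theta'$ with radius $\delta$.

**Split at scale $\epsilon$.** Suppose $\theta+\epsilon\in Z$ and $t\epsilon^2\le1$. Every price is at least $\epsilon/2$ away from $\theta$ or from $\theta+\epsilon$. One of these alternatives holds on a part of the checkpoint event with $\mathbb P_\theta$-probability at least $\rho/2$. Apply Lemma 1 to that part. Since $8e<22$, we get a checkpoint at $\theta$ or at $\theta+\epsilon$, with radius $\epsilon/2$, probability bound $\rho'=\rho^2/22$, and period $t'\le21R/(\rho'\epsilon^2)$.

Thus, after $i$ consecutive splits starting from probability bound $\rho$, the last one at scale $\epsilon$, we have

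$$\rho_i=22(\rho/22)^{2^i},\qquad t_i\le R\,(22/\rho)^{2^i}\epsilon^{-2}.\tag{3}$$

Define the $2^a$-point set

$$Z(w,a,G)=\Big\{w+\sum_{i=1}^a\sigma_iG^{-i/2}:\sigma\in\{0,1\}^a\Big\}.$$

The next lemma shows that this set forces $a+1$ changes. If the checkpoint is away from $w$, we move first and then split. If it is already at $w$, we split first and then move.

**Lemma 2.** *Let $0\le a\le m$, $M\ge64$, $G=\exp(2^{m+3}M)$, $n\ge G^{a+1}$ and $Z(w,a,G)\subset Z$. Suppose there is a checkpoint $(s,t,\rho)$ at $\theta$ with radius $\delta_0$, where $t$, $1/\rho$ and $R$ are at most $e^M$. Suppose also that one of the following holds:*

(i) *$t(\theta-w)^2\le M$, and $|\theta-w|\ge\delta_0+\delta$ for some $\delta\in[e^{-M/2},1/16]$;*

(ii) *$\theta=w$, $a\ge1$, and $R(22/\rho)^{2^a}\le M$.*

*Then there is a checkpoint $(s+a+1,t',\rho')$ at some $\theta'$ with radius $\delta'$, where $t'\le G^{a+1}$, $1/\rho'\le G$ and $|\theta'-w|+\delta'\le1/16$.*

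*Proof of the lower bound in Theorem 1.* Take a plan $(c,a_1,\dots,a_L)$, ordered so that $a_1\ge\dots\ge a_L$. Put $u=3/2$, $v=13/8$ and $B=22^{2^{m+1}}$. For $R\ge1$, define

$$\epsilon_i=\tfrac18(BR)^{-(i-1)/2},\qquad M_0=64(BR)^c,$$

$$G_j=\exp(2^{m+3}M_{j-1}),\qquad M_j=G_j^{m+1}\quad(1\le j\le L).$$

Let $w_j=u$ for odd $j$ and $w_j=v$ for even $j$. The instance is

$$Z=\Big\{u+\sum_{i=1}^c\sigma_i\epsilon_i:\sigma\in\{0,1\}^c\Big\}\ \cup\ \bigcup_{j=1}^LZ(w_j,a_j,G_j).$$

It lies in $[3/2,2]$. The first set contains both $u$ and $v$, so $|Z|\le k$ by (2).

Suppose that $n\ge M_L$ and that some policy has regret at most $R$ throughout $Z$. Start from the initial checkpoint at $u$ and split at scales $\epsilon_1,\dots,\epsilon_c$. By (3), $t_i\le BR\epsilon_i^{-2}=\epsilon_{i+1}^{-2}$, so each split is permitted. We reach a checkpoint at some $\theta$ with $c$ changes, radius $\epsilon_c/2$, period at most $M_0$, and probability bound $22^{1-2^c}$.

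If $L\ge1$, apply Lemma 2 with $M=M_0$, $w=w_1$ and $a=a_1$. There are three cases.

- If $\theta\ne u$, then $|\theta-u|\ge\epsilon_c$, and (i) holds with $\delta=\epsilon_c/2$.
- If $\theta=u$ and $a_1\ge1$, then (ii) holds because $R\cdot22^{2^{c+a_1}}\le BR\le M_0$.
- If $\theta=u$ and $a_1=0$, then $a_j=0$ for all $j\ge1$. Exchanging $u$ and $v$ in the definition of the $w_j$ leaves $Z$ unchanged. After the exchange, (i) holds with $\delta=\epsilon_c/2$.

For $j=2,\dots,L$, apply Lemma 2(i) with $M=M_{j-1}$, $w=w_j$, $a=a_j$ and $\delta=1/16$. Its conditions follow from the conclusion of the previous application and from $|w_j-w_{j-1}|=1/8$.

The last checkpoint has $c+\sum_{j=1}^L(a_j+1)=m+1$ changes, which is impossible. Hence, if $n\ge M_L$, every policy has regret above $R$ under some hypothesis, and above $R/k$ under the uniform prior.

It remains to choose $R$. With $K=(m+1)2^{m+3}$ we have $M_j=\exp(KM_{j-1})$, and so $2KM_j\le\exp(2KM_{j-1})$. Therefore $M_L\le n$ if $2KM_0=\log^{(L)}n$. Solving this equation gives $R$ equal to a constant times $(\log^{(L)}n)^{1/c}$. □

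## 6 Upper Bound: A Policy for Arbitrary Spacing

### 6.1 A Game That Selects the Prices

Fix an admissible instance, and let $Z$ be the set of its prices $\theta_i$. We choose prices by solving a deterministic game. It has two parameters, an integer $D\ge0$ and $b\in\{1,2,\dots,\infty\}$, with $b=\infty$ if $D=0$. Define, backward in $j$,

$$F_{D+1}=n,\qquad H_j=\frac8{\alpha^2}\log F_j\quad(1\le j\le D+1),\qquad F_j=k^2H_{j+1}^{k+1}\quad(1\le j\le D).$$

Then $H_j=\Theta(\log^{(D+2-j)}n)$, and $16/\alpha^2\le H_1\le\dots\le H_{D+1}$ for large $n$. Let $\gamma=(H_2/H_1)^{1/(b+1)}$ if $b$ is finite, and $\gamma=1$ otherwise. Set $F_0=k^2\gamma H_1$.

A *position* is a triple $(\ell,T,y)$. Informally, $y\in Z$ is the latest estimate of the optimal price, $T$ is the sample size behind it, and $\ell$ measures how unlikely the history has been. We call $\ell$ the level of the position. The *level of a price* $z\in Z$ is

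$$\ell(z)=\max\Big(\{\ell\}\cup\{1\le j\le D+1:T(z-y)^2\ge H_j\}\Big).$$

The *core* is the set of prices of level $\ell$. It contains $y$.

Play starts at $(0,0,y)$ for an arbitrary $y\in Z$. In each round the seller chooses a price $x$ in the core. An opponent then *replies* with a price $z\ne x$ whose level $j=\ell(z)$ is at most $D$. The new position is

$$(j,T',z),\qquad T'=F_j/(z-x)^2.\tag{4}$$

The game ends when no reply is available.

Both $T(x-y)^2$ and $T(z-y)^2$ are below $H_{j+1}$, so $T(z-x)^2<4H_{j+1}$. It follows that

$$T'\ge T\ \text{ always},\qquad T'\ge\gamma T\ \text{ if }j=0.\tag{5}$$

The following lemma is the main step of the upper bound.

**Lemma 3.** *There are integers $a_0,\dots,a_D\ge0$, with $a_0\le b$ and $\sum_j(2^{a_j}-1)\le k-1$, such that the seller can limit the game to $D+\sum_ja_j$ replies.*

By (4), the game has at most $1+(D+1)k^2$ positions. A strategy that minimizes the worst-case number of replies can therefore be computed by backward induction.

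### 6.2 The Pricing Policy and Its Regret

**Policy $g$:** Divide the horizon into phases, one for each round of the game. In each phase, post the price $x$ prescribed by the seller's optimal strategy.

For each hypothesis $h$ such that $\theta_h$ is an available reply, let $T_h$ be the value of $T'$ in (4), and run the following test. Divide the observations of the phase into consecutive batches of lengths $\lceil T_h\rceil,2\lceil T_h\rceil,4\lceil T_h\rceil,\dots$. Hypothesis $h$ *passes* at the end of a batch of length $N$ if the purchase frequency in that batch is within $N^{-1/2}$ of $\varphi_h(x)$.

The tests run in parallel on the same observations. The phase ends when some hypothesis $h$ passes, with ties broken by index, and $\theta_h$ is taken as the opponent's reply. If no hypothesis passes, keep $x$ until the end of the horizon.

**Lemma 4.** *Suppose hypothesis $i$ holds, and condition on the history at the start of a phase.*

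(a) *If $i$ is tested, the expected length of the phase is at most $2\lceil T_i\rceil$.*

(b) *If $h$ is tested and $\xi=\alpha^2T_h(\theta_h-\theta_i)^2\ge4$, then $h$ passes with probability at most $3e^{-\xi/2}$.*

*Proof of the upper bound in Theorem 1.* First suppose $L\ge1$. Use policy $g$ with

$$(D,b)=(L-1,\infty)\ \text{ if }c=1,\qquad(D,b)=(L,c-1)\ \text{ if }c\ge2.$$

In both cases, $F_0$ has the order of the claimed upper bound.

We first check the number of changes. Suppose the integers in Lemma 3 satisfy $D+\sum_ja_j\ge m+1$. Lower them until equality holds. Since $D\le m$, some entry remains positive. If $a_0=0$, transfer one unit from a positive entry to $a_0$, which does not increase $\sum_j2^{a_j}$. The result is a plan of depth $D$ with $a_0\le b$, contradicting the definition of $L$ or of $c$. Hence there are at most $m$ replies and at most $m$ price changes.

Now fix the true hypothesis $i$. For $1\le j\le D+1$, let $E_j$ be the event that play reaches a position $(\ell,T,y)$ with $T(y-\theta_i)^2\ge H_j/4$. Lemma 4(b) and a union bound give

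$$\mathbb P_i(E_j)\le3mk\,e^{-\alpha^2H_j/8}=3mk/F_j.\tag{6}$$

We claim that $E_j$ occurs whenever $\theta_i$ has level $j\ge1$ in some phase. This is immediate if $T(y-\theta_i)^2\ge H_j$ in that phase. Otherwise the position itself has level $j$. Consider the reply that first raised the level of the position to $j$, say from $(\ell,T,y)$ to $(j,T',z)$. It satisfies $T(z-y)^2\ge H_j$. One of $y$ and $z$ is at distance at least $|z-y|/2$ from $\theta_i$, and $T'\ge T$. This proves the claim.

Next consider a phase in which $\theta_i$ has level $j$. If $x=\theta_i$, the phase has no regret. If $x\ne\theta_i$ and $j\le D$, then (A1) and Lemma 4(a) bound its conditional expected regret by

$$2\beta(T_i+1)(\theta_i-x)^2\le2\beta F_j+2\beta/\alpha^2.$$

If $j=D+1$, its regret is at most $\beta n/\alpha^2$. In every case the bound is at most $CF_j$ for a constant $C$. Summing over the phases and using (6),

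$$\Delta^g_{i,n}\le(m+1)C\Big(F_0+\sum_{j=1}^{D+1}F_j\,\mathbb P_i(E_j)\Big)=O(F_0).$$

Finally, suppose $L=0$, so that $c=m+1$. Use phases of lengths $N_j=\lceil n^{j/(m+1)}\rceil$ for $j=1,\dots,m+1$, truncated at the horizon, and start at any price in $Z$. After phase $j$, run at price $x$ with purchase frequency $\bar X$, post the price $\theta_h$ for which $|\bar X-\varphi_h(x)|$ is smallest. By (A2),

$$\alpha|\theta_h-\theta_i|\le2|\bar X-\varphi_i(x)|,$$

so $\mathbb E_i(\theta_h-\theta_i)^2\le1/(\alpha^2N_j)$. The regret is at most

$$\frac{\beta}{\alpha^2}\Big(N_1+\sum_{j=1}^m\frac{N_{j+1}}{N_j}\Big)=O(n^{1/(m+1)}).\qquad\square$$

## 7 Conclusion

For a fixed set of demand hypotheses with discriminative optimal prices, every price change adds a logarithm to the regret bound. When the bound must hold for every spacing allowed by (A1) and (A2), the number of hypotheses decides how many logarithms can be obtained. Reaching logarithmic regret takes $\lfloor\log_2k\rfloor$ changes, and Corollary 1 gives the exact number needed for each further logarithm.

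Two questions remain. When $L\ge1$ and $c\ge2$, we have not determined the factor between the bounds of Theorem 1 in general. We have also made no attempt to optimize the dependence of the constants on $m$ and $k$.

## Appendix

*Proof of Lemma 1.* Let $\Lambda$ be the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_{\theta'}$ over the first $t$ periods. By (1) and $\varphi_{\theta'}(1-\varphi_{\theta'})\ge2/9$, the conditional second moment of each factor of $\Lambda$ is

$$1+\frac{(\varphi_\theta(p)-\varphi_{\theta'}(p))^2}{\varphi_{\theta'}(p)(1-\varphi_{\theta'}(p))}\le1+(\theta-\theta')^2.$$

The Cauchy–Schwarz inequality gives

$$\rho^2\le\mathbb P_{\theta'}(E)\,\mathbb E_{\theta'}[\Lambda^2]\le\mathbb P_{\theta'}(E)\,e^{t(\theta-\theta')^2},$$

so $\mathbb P_{\theta'}(E)\ge2\rho'$.

Let $\tau=\lceil4R/(\rho'\delta^2)\rceil\le\bar t-t$. Under $\theta'$, a price at distance at least $\delta$ from $\theta'$ loses at least $\delta^2/4$. Since total regret is at most $R$, some $t'\in\{t+1,\dots,t+\tau\}$ satisfies

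$$\mathbb P_{\theta'}(|p_{t'}-\theta'|\ge\delta)\le\frac{4R}{\tau\delta^2}\le\rho'.$$

Subtracting this from $\mathbb P_{\theta'}(E)$ proves the lemma. □

*Proof of Lemma 2.* In case (i), move to $w$ with radius $\delta$. The new probability bound $\tilde\rho$ satisfies $1/\tilde\rho\le2e^{3M}$, and the new period is at most $e^M+10e^{5M}\le G$.

Now split at scales $G^{-1/2},\dots,G^{-a/2}$. For $i\le m$,

$$R(22/\tilde\rho)^{2^i}\le e^{(1+2^{m+2})M}\le G.$$

By (3), $t_i\le G^{i+1}$ and $1/\rho_i\le G$. In particular, each split is permitted.

In case (ii), make the same splits first. By (3), $t_i\le MG^i\le G^{i+1}$ and $1/\rho_i\le M$. The last split involves two hypotheses at distance $\epsilon=G^{-a/2}$ and ends at one of them. Move to the other with radius $\epsilon/2$. Since $t_a\epsilon^2\le M$, we obtain

$$1/\rho'\le2M^2e^M\le e^{2M},\qquad t'\le(M+20e^{3M})G^a\le G^{a+1}.$$

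In both cases we have added $a+1$ changes, and every bound on the period is at most $n$. If $a=0$, then $\theta'=w$ and $\delta'=\delta\le1/16$. Otherwise $|\theta'-w|+\delta'\le3G^{-1/2}\le1/16$. □

*Proof of Lemma 3.* We may assume $|Z|\ge2$. Call a reply a *descent* if it leaves the level of the position unchanged, and a *jump* otherwise. We first attach a cluster of prices to each position. We then show that an opponent who can force many replies needs many distinct clusters.

**Step 1: Clusters.** For a nonempty set $S$ of consecutive points of $Z$, let $\operatorname{in}(S)$ be the largest gap between neighbors in $S$, or zero for a singleton. Let $\operatorname{out}(S)$ be the distance from $S$ to $Z\setminus S$, or infinity for $S=Z$. Call $S$ a *cluster* if $\operatorname{in}(S)<\operatorname{out}(S)$.

Clusters are the components formed by joining all gaps up to some threshold, so any two are nested or disjoint. Call a cluster with at least two points a *node*. There are at most $k-1$ nodes. Every cluster $U\supsetneq S$ satisfies $\operatorname{in}(U)\ge\operatorname{out}(S)$, with equality for the smallest such $U$.

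The *label* $\lambda(S)$ is the largest $j\in\{1,\dots,D\}$ with

$$\operatorname{out}(S)^2\ge H_{j+1}\operatorname{in}(S)^2,$$

or zero if there is none. Singletons and $Z$ have label $D$.

From now on, a position is considered together with the play leading to it. The *cell* of the initial position is $Z$. After a reply $z$ of level $j$ to the price $x$, the cell is the largest cluster of label at least $j$ that contains $z$ but not $x$.

Every noninitial position $(\ell,T,y)$ with cell $S$ satisfies

$$T\operatorname{out}(S)^2\ge H_{\ell+1},\qquad\text{and}\qquad T\operatorname{out}(S)^2\ge\gamma H_1\ \text{ if }\ell=0.\tag{7}$$

To see this, let $x$ be the preceding price. List the successive clusters $S=V_0\subsetneq\dots\subsetneq V_h$, stopping at the first that contains $x$. Then $h\le k$, $|y-x|\le k\operatorname{in}(V_h)$, and $V_1,\dots,V_{h-1}$ have labels below $\ell$.

If $\ell=0$, then $h=1$ and $(y-x)^2\le k^2\operatorname{out}(S)^2$. If $\ell\ge1$, then for $1\le i<h$,

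$$\operatorname{in}(V_{i+1})^2=\operatorname{out}(V_i)^2<H_{\ell+1}\operatorname{in}(V_i)^2,$$

so $(y-x)^2\le k^2H_{\ell+1}^k\operatorname{out}(S)^2$. In both cases, (7) follows from $T=F_\ell/(y-x)^2$.

**Step 2: How cells change.** Let $S$ be the cell of $(\ell,T,y)$, and let $S'$ be the cell after a reply $z$ to $x$. Any cluster containing both $x$ and $z$ strictly contains $S'$. We use this observation three times.

(P1) *The core is contained in $S$, and a descent has $S'\subsetneq S$.*

The first statement follows from (7). In a descent, both $x$ and $z$ lie in the core.

(P2) *A jump to level $j$ has $S'\subsetneq U$ for every cluster $U\supsetneq S$ with $\lambda(U)\ge j$. The same holds for a sequence of consecutive jumps ending at level $j$.*

There is no jump from the initial position, so (7) applies and gives

$$T\operatorname{out}(U)^2\ge H_{j+1}T\operatorname{out}(S)^2\ge H_{j+1}>T(z-y)^2.$$

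Thus $z\in U$, and also $x\in S\subset U$. The second statement follows by iteration.

(P3) *Suppose the level is zero after $r$ descents, with successive cells $S_0,\dots,S_r$. Put $S_i=Z$ for $-\infty\le i<0$. Then a jump to level one has $S'\subset S_{r-b}$.*

This is trivial if $r-b\le0$. Otherwise (5) and (7) give

$$T\operatorname{out}(S_{r-b})^2\ge\gamma^{b+1}H_1=H_2>T(z-y)^2,$$

so $S_{r-b}$ contains $z$ as well as $x$.

Each reply raises the level or shrinks the cell, so the game is finite. Let $W(P)$ be the number of further replies from position $P$ under optimal play by both sides.

Call $P$ *forcing* if, for every $x$ in its core, some descent leads to a position $P_x$ with $W(P_x)\ge W(P)-1$. The initial position is forcing, because every reply there is a descent. The cell of a forcing position is a node. If $P$ is not forcing and $W(P)>0$, then some choice of $x$ admits a jump that lowers $W$ by at most one.

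**Step 3: Certificates.** Consider a position with level $\ell$ and cell $S$. Let $a_\ell,\dots,a_D$ be nonnegative integers, with $a_0\le b$ if $\ell=0$. Let $U_j(S)$ be the smallest cluster that contains $S$ and has label at least $j$. Define *regions* $K_j=U_j(S)$ for $\ell\le j\le D$, with one exception: if $\ell=0$ and $D\ge1$, then, in the notation of (P3),

$$K_1=U_1(S)\cap S_{r-b+a_0}.$$

The regions satisfy $S=K_\ell\subset K_{\ell+1}\subset\dots\subset K_D$. Let $e$ be the largest $j$ with $K_j=S$. Then

$$e\ge\lambda(S)\ge\ell,\qquad\text{and}\qquad e\ge1\ \text{ if }\ell=0\text{ and }a_0=b.\tag{8}$$

A *certificate* consists of such integers, sets of nodes $X_\ell,\dots,X_D$, and a partition of $\{\ell,\dots,D\}$ into intervals, with the following properties.

- **(C1)** No node belongs to two of the sets, $|X_j|=2^{a_j}-1$, and no node in any $X_j$ strictly contains $S$.
- **(C2)** If $j$ belongs to the interval $I$, every node in $X_j$ has its label in $I$ and is contained in $K_{\min I}$.
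- **(C3)** For each $j$, at least $2^{a_j-1}-1$ nodes with labels in $[\ell,j]$ are strictly contained in $K_j$. These nodes need not belong to $X_j$.

The *value* of the certificate is $D-\ell+\sum_ja_j$. A node is *used* if it belongs to some $X_j$.

Every interval $I$ that meets $[\ell,e]$ has $K_{\min I}=S$. Merging all these intervals therefore preserves (C2), and we always perform this merge. The first interval is then $[\ell,\mu]$ for some $\mu\ge e$, and

$$\text{every used node with label at most }\mu\text{ is contained in }S.\tag{9}$$

We claim that *every forcing position $P$ has a certificate of value at least $W(P)$*. At the initial position, the claim proves the lemma, by (C1) and the bound of $k-1$ on the number of nodes.

We prove the claim by backward induction. Let $P$ be forcing, with level $\ell$ and cell $S$, and fix the positions $P_x$ from the definition.

**Step 4: Some $P_x$ is not forcing.** From this $P_x$, follow jumps that each lower $W$ by at most one, until reaching a position $P'$ that is forcing or has $W(P')=0$. Let $\ell'$ be its level and $S'$ its cell. Each jump raises the level, so

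$$W(P)\le1+(\ell'-\ell)+W(P').\tag{10}$$

Set $a_\ell=1$ and $X_\ell=\{S\}$. If $W(P')=0$, set all other $a_j$ to zero and use a single interval. This is a certificate of value $D-\ell+1\ge W(P)$.

Otherwise $P'$ is forcing and $\ell'>\ell$. Take a certificate for $P'$ from the induction hypothesis, and keep its integers, sets and intervals. Put $a_j=0$ for $\ell<j<\ell'$, add the interval $[\ell,\ell'-1]$, and perform the merge. By (10), the value is at least $W(P)$.

We check the conditions. A cluster that contains $S$ strictly contains the cell of $P_x$. If its label is at least $\ell'$, it strictly contains $S'$ by (P2). This has two consequences.

First, the certificate for $P'$ uses neither $S$ nor any larger cluster, since it uses only labels at least $\ell'$. This gives (C1).

Second, $U_j(S')\subset U_j(S)$ for $j\ge\ell'$. If $\ell=0$ and $\ell'=1$, then (P3) applied at $P_x$ also gives $U_1(S')=S'\subset S_{r+1-b}$. Since $a_0=1$, each region of $P'$ lies in the corresponding new region in this case as well. Hence (C2) and (C3) persist for $j\ge\ell'$.

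For $j<\ell'$, (C3) is trivial. Condition (C2) holds for $X_\ell$ because, by (8), the merge places $\lambda(S)$ in the first interval.

**Step 5: Every $P_x$ is forcing.** We first find two of these positions with disjoint cells. Choose a $P_x$ whose cell has the fewest points, and let $z$ be the reply leading to it. This $z$ lies in the core of $P$, so $P_z$ is defined. The cell of $P_z$ omits $z$, so it does not contain the cell of $P_x$. By minimality, it is not strictly contained in that cell either. The two cells are therefore disjoint.

Call these cells $A$ and $A'$. Both are nodes strictly contained in $S$. Take their certificates from the induction hypothesis, with parameters $(a_i,X_i,e,\mu)$ and $(a'_i,X'_i,e',\mu')$. Put $j=\min(e,e')$, so that the regions with index $j$ are $A$ and $A'$. After exchanging names if necessary, we have

$$a_j<a'_j,\qquad\text{or}\qquad a_j=a'_j\ \text{ and }\ \mu\ge\mu'.$$

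In either case there is a set $Y$ of $2^{a_j}-1$ nodes that are contained in $A'$ and have labels in $[\ell,\mu]$. In the first case, this follows from (C3) for $A'$, since $j\le\mu$. In the second case, take $Y=X'_j$.

By (9), the certificate for $A$ uses no node in $Y$. By (C1), it does not use $S$. Modify this certificate by replacing

$$a_j\ \text{ with }\ a_j+1,\qquad X_j\ \text{ with }\ X_j\cup Y\cup\{S\},$$

and perform the merge for position $P$. The value rises by one, so it is at least $W(P)$. It remains to check that the result is a certificate for $P$.

*The bound on $a_0$.* Only $j=0$ needs attention. In that case one of $e,e'$ is zero, so (8) gives $a_0=\min(a_0,a'_0)<b$ before the modification.

*The regions.* Each old region lies in the corresponding new one. This follows from $U_i(A)\subset U_i(S)$, except for $K_1$ when $\ell=0$. For that region, if $j\ge1$, the old $K_1$ is $A\subset S$. If $j=0$, the number of descents falls by one while $a_0$ rises by one, so the same earlier cell appears in both definitions.

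*Condition (C1).* The new $X_j$ has $2^{a_j+1}-1$ members, and none of the added nodes was used before. No used node strictly contains $S$.

*Condition (C2).* The added nodes are contained in $S$. Their labels and the index $j$ all belong to the first interval after the merge.

*Condition (C3).* Only index $j$ needs attention. Each of $A$ and $A'$ strictly contains at least $2^{a_j-1}-1$ nodes with labels in $[\ell,j]$. By (8) and the choice of $j$, one of $A$ and $A'$ is itself a node with such a label. So $S$ strictly contains at least

$$2(2^{a_j-1}-1)+1=2^{a_j}-1$$

such nodes, as required for the new integer $a_j+1$.

This proves the claim and the lemma. □

*Proof of Lemma 4.* Extend the observations of the phase to an infinite independent sequence at price $x$.

(a) By Chebyshev's inequality, hypothesis $i$ fails each batch with probability at most $1/4$, independently across batches. The expected time until it passes is at most $\lceil T_i\rceil\sum_{s\ge0}2^s4^{-s}=2\lceil T_i\rceil$.

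(b) Let $d=\alpha|\theta_h-\theta_i|$. Every batch for $h$ has length $N\ge T_h$, so $N^{-1/2}\le d/2$. By (A2), passing requires the purchase frequency to deviate from its mean by at least $d/2$. Hoeffding's inequality bounds the total probability by

$$\sum_{s\ge0}2e^{-2^s\xi/2}\le3e^{-\xi/2},$$

where the last step uses $\xi\ge4$. □

*Proof of Proposition 1.* For $m=5$, the plans $(6)$, $(1,4)$ and $(2,3)$ require $64$, $17$ and $11$ hypotheses. Hence $(L,c)=(1,2)$ for $k=15$, and Theorem 1 gives the upper bound.

For the lower bound, let $R$ be large, let $C_0=64\cdot22^2$, and set

$$\epsilon=R^{-2},\qquad\eta^2=\frac{\log R}{200C_0R},\qquad M=\frac{C_3R^2}{\log R},\qquad G=e^{256M},$$

where $C_3$ is a sufficiently large absolute constant. With $u=3/2$, $v=13/8$ and $w=v+\eta$, take the 15-point linear instance

$$Z=\{u+\epsilon,\ v,\ w+\epsilon\}\cup Z(u,3,G)\cup Z(w,2,G).$$

Suppose that $n\ge G^4$ and that some policy has regret at most $R$ throughout $Z$.

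We first record an observation. Let $(z,a)$ be $(u,3)$ or $(w,2)$. Then a checkpoint at $z$ with $t\le R^4$ and $1/\rho\le R^{0.01}$ can be extended by $a+2$ changes.

Indeed, a split at scale $\epsilon$ gives $1/\rho'\le22R^{0.02}$ and $t'\epsilon^2\le22^2R^{1.02}\le M$. If the split ends at $z+\epsilon$, apply Lemma 2(i) with $\delta=\epsilon/2$. If it ends at $z$, apply Lemma 2(ii), which is valid because $R(22/\rho')^8=O(R^{1.16})$ is at most $M$.

Now split the initial checkpoint at $u$ at scale $1/8$. This gives one change, with $t\le C_0R$ and $\rho=1/22$. If the split ends at $u$, the observation gives six changes in total.

If it ends at $v$, then one of the following holds on a part of the checkpoint event with probability at least $1/44$.

- *The price is at least $\eta/2$ from $w$.* Since $t\eta^2\le(\log R)/200$, Lemma 1 gives a checkpoint at $w$ with two changes, $1/\rho'\le R^{0.01}$ and $t'\le R^4$. The observation gives four more changes.
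- *The price is at least $\eta/2$ from $v$.* Lemma 1 with $\theta=\theta'=v$ gives a checkpoint at $v$ with two changes, radius $\eta/2$ and a constant probability bound. Its period is $O(R/\eta^2)$, which is at most $M$ by the choice of $C_3$. Lemma 2(i), applied to $Z(u,3,G)$ with $\delta=1/16$, gives four more changes.

Every case yields six changes, which is impossible. The condition $n\ge G^4$ holds for $R=\kappa\sqrt{\log n\,\log\log n}$ when $\kappa>0$ is a small enough constant and $n$ is large. Under the uniform prior, every policy therefore has regret at least $R/15$. □
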